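\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\pp}{\mathsf{p}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
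\newcommand{\dm}{d_{\mathrm{model}}}
\newcommand{\df}{d_{\mathrm{ffn}}}

\title{Exact In-context Adaptivity of Transformers\\ and the Price of Distribution Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Transformer pretrained on a mixture of Besov or multi-index regression tasks is known to attain the rate $n^{-2\beta/(2\beta+r)}$ from $n$ examples of a task with smoothness $\beta$ and effective dimension $r$. This guarantee has an unspecified constant, and it requires the test distribution $\mu$ to lie in a fixed $\chi^2$-ball around a mixture component. We compare the same Transformer with the Bayes predictor that knows $\mu$, and prove that the ratio of their risks tends to one. The convergence is uniform over Kullback--Leibler balls of radius $o(N)$, where $N=n^{r/(2\beta+r)}$, provided in the multi-index case that the covariates have a density or the radius is bounded. No predictor achieves this for radii of order $N$. For Besov tasks with a continuous positive design density, the largest difference between the two risks over a ball of radius $\kappa\geq1$ has order $\min(\kappa,N)/n$, which is minimax optimal. Adaptation and bounded shift therefore cost only the parametric amount $1/n$. Over $\chi^2$-balls of polynomial radius, this optimal difference is attained with polynomial model size and polynomially many pretraining sequences. Finally, with enough pretraining, the rate $n^{-2\beta/(2\beta+r)}$ holds uniformly over individual tasks, so it requires no bound on the divergence.
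\end{abstract}

\section{Introduction}

A pretrained Transformer \citep{vaswani} can solve a new prediction problem from examples placed in its prompt, with its weights held fixed. This ability is called \emph{in-context learning} (ICL) \citep{brown}, and it underlies tabular foundation models \citep{hollmann}. Such a model is pretrained once, on synthetic tasks drawn from a \emph{pretraining prior} $\pi$. Each user then applies it to tasks from their own \emph{test distribution} $\mu$. How much does the user lose by not having a model built for $\mu$?

\citet{ma} gave a first answer when $\pi$ is a finite mixture of priors on Besov or multi-index regression functions. Suppose that $\mu$ is within $\chi^2$-divergence $\kappa$ of the component with smoothness $\beta$ and effective dimension $r$. Their main results, Theorems~4.2 and~4.3, bound the risk of a large, sufficiently pretrained Transformer by $Cn^{-2\beta/(2\beta+r)}$. This is the optimal rate. However, it leaves open whether a model built for $\mu$ could be better by a large constant factor, and it does not show how the loss grows with the shift. The required model size and amount of pretraining are not quantified, and both depend on $\kappa$.

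We study the \emph{regret} of the Transformer, which is its risk minus the smallest risk attainable with knowledge of $\mu$. Our results are summarised below, with $N=n^{r/(2\beta+r)}$; precise statements are in Section~\ref{sec:main}.

\begin{center}
\fbox{\parbox{0.9\textwidth}{\textbf{Informal theorem.}
\emph{A sufficiently pretrained Transformer attains the optimal rate on every task in the support of its prior. If the shift is $o(N)$ in Kullback--Leibler divergence, then it also attains the optimal constant. For Besov tasks with a regular design, the worst-case regret under a shift of size $\kappa\geq1$ has order $\min(\kappa,N)/n$, and no predictor does better.}}}
\end{center}

Posterior contraction cannot by itself give such a result. It places the posterior means under $\pi$ and $\mu$ within squared distance $O(N/n)$ of the truth, whereas we need them to be within $O(\kappa/n)$ of each other. Our main idea is to prove that moving the posterior mean by a distance $t$ costs about $nt^2$ in relative entropy. Since the posterior under $\mu$ is, on average, within relative entropy $\kappa$ of the posterior under the mixture component, this limits how far its mean can move. The posterior need be neither log-concave nor a product measure, and we obtain the inequality from the near-orthogonality of wavelets under the empirical design.

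\subsection{Contributions}
\begin{itemize}
\item Proposition~\ref{prop:decomp} separates the regret into a pretraining term and the regret of the posterior regression function. The pretraining term can be made small for all test distributions at once, including point masses.
\item Theorem~\ref{thm:poly} shows that, for Besov mixtures with a regular design, a Transformer of polynomial size learns the posterior regression function to any inverse polynomial accuracy from polynomially many sequences.
\item Theorems~\ref{thm:besov} and~\ref{thm:multi} strengthen Theorems~4.2 and~4.3 of \citet{ma}, with the same priors, architecture and training procedure. The $\chi^2$-constraint is removed from the rate. On their $\chi^2$-balls, and on much larger sets, the risk is $1+o(1)$ times the best possible. For Besov tasks with a regular design, the regret bound on a fixed ball improves from $O(n^{-2\beta/(2\beta+d)})$ to $O(1/n)$.
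\item Theorem~\ref{thm:lower} shows that neither the regret $\min(\kappa,N)/n$ nor the radius $o(N)$ can be improved.
\end{itemize}

\subsection{Related work}

\textbf{In-context learning}\;\;
Rates for in-context nonparametric regression, with explicit model sizes, were obtained by \citet{kim} and \citet{ching}. Adaptation to local geometry and to spatially varying smoothness is treated by \citet{seo} and \citet{anato}. These results identify the order of the risk, up to constants or logarithms. \citet{wakayama} bound the gap to the Bayes predictor for the pretraining prior under a H\"older condition on that predictor. Two recent papers obtain finer guarantees in other problems. \citet{cannella} prove nearly optimal regret bounds for pretrained estimators in Poisson empirical Bayes, where the test prior has independent, identically distributed coordinates. \citet{yan} prove semiparametric efficiency for finite-dimensional functionals, with locally flat sieve priors and bounded $\chi^2$-shift. Both papers also pass to a fixed test population at a superpolynomial pretraining cost, and Proposition~\ref{prop:decomp} is in the same spirit. In our problem the shape of the prior affects the leading term of the risk, and $\mu$ may make the coefficients arbitrarily dependent.

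\textbf{Mismatched priors and posterior stability}\;\;
The chain rule for relative entropy bounds the regret of a Bayes predictor, \emph{summed over all sample sizes}, by a multiple of $\KL(\mu,\pi)$. This classical argument is used by \citet{barron} and, for ICL, by \citet{jeon}; \citet{verdu} gives an exact identity for the Gaussian channel. It does not give a useful bound at a prescribed $n$, because the regret need not be monotone in $n$. Exact adaptation by empirical Bayes wavelet methods in the white noise model was studied by \citet{zhang}. Our stability argument uses the Gaussian decomposition of \citet{bb}, which \citet{fan} and \citet{montanari} applied to sampling in linear models with product priors. The sampler in the proof of Theorem~\ref{thm:poly} follows their approach. Our contraction lemma is a uniform version of results of \citet{ma}, who build on \citet{ghosal}.

\section{Problem set-up and ICL regret decomposition}\label{sec:setup}

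We use the models of \citet{ma}. A task is a regression function $g:\mathcal X\to\mathbb R$. It generates pairs $(X,Y)$ with $X\sim P_X$ and $Y=g(X)+\xi$, where $\xi\sim N(0,\sigma^2)$ is independent of $X$. We assume throughout that $P_X$ is at least a positive multiple of Lebesgue measure on some ball in $\mathcal X$, and write $\|\cdot\|$ for the norm of $L^2(P_X)$. A prompt consists of $n$ independent examples $\cD_n=(X_i,Y_i)_{i=1}^n$ and an independent query $X$.

A \emph{difficulty} is a pair $a=(\alpha,p)$, with smoothness $\alpha\in(0,S)$ and effective dimension $p\in\{1,\ldots,d\}$. Let $(\psi_j)$ be the tensor product Cohen--Daubechies--Vial basis of $L^2([0,1]^p)$, built from $S$-regular, $S$-times continuously differentiable wavelets, where $S\in\mathbb N$. Write $|j|\geq\ell_0$ for the level of $\psi_j$, with the father wavelets counted at level $\ell_0$. Put $\tau_j=C_02^{-\ell_0p/2}$ for father wavelets and $\tau_j=C_02^{-|j|(\alpha+p/2)}$ otherwise, and define
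\[
h_\theta\coloneqq\sum_j\theta_j\psi_j\qquad\text{for }\theta\in\Theta\coloneqq\prod_j[-\tau_j,\tau_j].
\]
Under the prior, the variables $\theta_j/\tau_j$ are independent, with densities on $[-1,1]$ taking values in $[c_0/2,1/(2c_0)]$ for some $c_0\in(0,1]$. These densities may be discontinuous and may vary with $j$. Let $\pi_a$ be the law of $g_{U,\theta}\coloneqq h_\theta\circ\varphi_U$ in one of the following models.
\begin{itemize}
\item \emph{Besov model.} Here $\mathcal X=[0,1]^d$, $p=d$, $U$ takes a single value and $\varphi_U$ is the identity. We call the design \emph{regular} if $P_X$ has a continuous, strictly positive density on $[0,1]^d$.
\item \emph{Multi-index model.} Here $\mathcal X$ is the closed unit ball of $\mathbb R^d$ and $\varphi_U(x)=(U^\top x+1_p)/2$, where $U$ is independent of $\theta$ and uniform on $\{U\in\mathbb R^{d\times p}:U^\top U=I_p\}$.
\end{itemize}
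Let $\cG_a$ be the set of all the functions $g_{U,\theta}$, which is the support of $\pi_a$. In the Besov model it contains the ball of radius $C_0$ in $B^\alpha_{\infty,\infty}$. The pretraining prior is $\pi=\sum_{a\in\cA}\lambda_a\pi_a$, where $\cA$ is finite and all $\lambda_a>0$. Put $R\coloneqq\max_a\sup_{g\in\cG_a}\|g\|_\infty$ and
\[
s_a\coloneqq\alpha/p,\qquad N_a\coloneqq n^{p/(2\alpha+p)},\qquad \epsilon_a\coloneqq n^{-\alpha/(2\alpha+p)},\qquad\text{so that}\qquad N_a=n\epsilon_a^2=\epsilon_a^{-1/s_a}.
\]
The difficulty at test time is $b=(\beta,r)\in\cA$, and $\mu$ is a distribution on $\cG_b$. The positive constants $c,C$ may change from line to line. They may depend on the model, but never on $n$, $\mu$ or the size of the shift.

A predictor $f$ maps a prompt to a real number, and may depend on independent pretraining data. We abbreviate $f(\cdot,\cD_n)$ to $f$. Its \emph{ICL excess risk}, or simply its risk, is $\cR_\mu(f)\coloneqq\E_\mu\|f-g\|^2$, where $\E_\mu$ averages over $g\sim\mu$, the examples and the pretraining data. The minimum $\cR^*_\mu$ over all predictors is attained by the \emph{posterior regression function} $g_\mu\coloneqq\E_\mu(g\mid\cD_n)$. We define the \emph{regret} and the \emph{pretraining error} by
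\[
\Reg_\mu(f)\coloneqq\cR_\mu(f)-\cR_\mu^*=\E_\mu\|f-g_\mu\|^2\qquad\text{and}\qquad\cE(f)\coloneqq\Reg_\pi(f).
\]
The following bound, proved in Appendix~\ref{app:decomp}, refines Proposition~2.1 of \citet{ma}.

\begin{prop}\label{prop:decomp}
For every predictor $f$ with $|f|\leq R$, every $b\in\cA$ and every distribution $\mu$ on $\cG_b$,
\[
\Reg_\mu(f)\leq4R\sqrt{\cE(f)\min\Bigl\{\frac{1+\chi^2(\mu,\pi_b)}{\lambda_b},\,e^{CN_b}\Bigr\}}+2\Reg_\mu(g_\pi).
\]
\end{prop}

The minimum is finite even if $\mu$ is singular with respect to $\pi$. This is because a predictor sees only a noisy prompt, whose law is always within a finite $\chi^2$-divergence of the law of a pretraining prompt.

\section{Transformers and learnability}\label{sec:tf}

\subsection{Transformers}

The input is a matrix $Z\in\mathbb R^{(n+1)\times\dm}$ with rows $(X_i^\top,Y_i,0,\ldots,0)$ for the examples and $(X^\top,0,\ldots,0,1)$ for the query. Each of $L$ blocks applies the two maps
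\[
Z\mapsto Z+\sum_{i=1}^H\mathsf{Softmax}\Bigl(\frac{ZQ_iK_i^\top Z^\top}{\sqrt{\dm}}\Bigr)ZV_i,\qquad Z\mapsto Z+\varrho(ZW_1+1_{n+1}v^\top)W_2
\]
in turn. The softmax acts on rows, and the second map, the feed-forward layer, has hidden width $\df$ and activation $\varrho\in\{\mathsf{ReLU},\mathsf{GELU},\mathsf{SiLU}\}$. The prediction is entry $(n+1,d+1)$ of the output. Let $\mathcal F$ be the resulting class, with unrestricted weights. As in \citet{ma}, $\hat f_T$ minimises over $\mathcal F$ the squared error in predicting the query responses of $T$ prompts, generated by independent tasks from $\pi$. The \emph{pretrained Transformer} $\tilde f_T$ is $\hat f_T$ clipped to $[-R,R]$.

\subsection{Learnability with polynomial resources}

We use two known facts, which hold in both models.

\begin{prop}[\citealp{ma}, Proposition~3.2 and Appendix~C.3]\label{prop:known}
(a) Given $L\geq3$, $H\geq1$, $n$ and $\varepsilon>0$, for all sufficiently large $\dm,\df$ and then all sufficiently large $T$, we have $\cE(\tilde f_T)\leq\varepsilon$.

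(b) For $T\geq2$, we have $\cE(\tilde f_T)\leq2\inf_{f\in\mathcal F}\cE(f)+C\,\mathrm{Pdim}(\mathcal F)\log^3(T)/T$, where $\mathrm{Pdim}$ denotes pseudo-dimension.
\end{prop}

We call $\tilde f_T$ \emph{fully pretrained} if $\cE(\tilde f_T)\leq e^{-n}$. By part~(a), this holds for any $L\geq3$ and $H\geq1$ once the widths and $T$ exceed thresholds that do not depend on the test distribution or the size of the shift. Our first theorem makes part~(a) quantitative at polynomial accuracy.

\begin{thm}\label{thm:poly}
Consider the Besov model with a regular design, and let $\varrho=\mathsf{ReLU}$. For every $k\geq1$ there exist $k',n_0$ such that, if $n\geq n_0$, $H\geq1$, $T\geq2$ and $L,\dm,\df\geq n^{k'}$, then
\[
\cE(\tilde f_T)\leq n^{-k}+\frac{C(nLH\dm\df)^C\log^3T}{T}.
\]
\end{thm}

The proof, in Appendix~\ref{app:poly}, uses the posterior stability behind our regret bounds to compute $g_\pi$ with a circuit of polynomial size.

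\section{Exact in-context adaptivity and distributional robustness}\label{sec:main}

It remains to control $\Reg_\mu(g_\pi)$. The results of this section are proved in Appendix~\ref{app:main}.

\subsection{In-context learning for Besov functions}

\begin{prop}\label{prop:besov}
In the Besov model, for each $b\in\cA$ there is a sequence $1\leq\Delta_n=o(N_b)$ such that, for all $n$ and all distributions $\mu$ on $\cG_b$,
\[
\Reg_\mu(g_\pi)\leq C\,\frac{\KL(\mu,\pi_b)+\Delta_n}{n}.
\]
If the design is regular, then we may take $\Delta_n=1$.
\end{prop}

\begin{thm}\label{thm:besov}
Consider the Besov model, and let $b=(\beta,d)\in\cA$.
\begin{enumerate}
\item[(a)] If $\tilde f_T$ is fully pretrained for each $n$, then $\cR_\mu(\tilde f_T)\leq Cn^{-2\beta/(2\beta+d)}$ for every distribution $\mu$ on $\cG_b$. Moreover, whenever $\kappa_n=o(N_b)$,
\begin{equation}\label{eq:efficient}
\sup_{\mu:\,\KL(\mu,\pi_b)\leq\kappa_n}\frac{\cR_\mu(\tilde f_T)}{\cR_\mu^*}\to1\qquad\text{as }n\to\infty.
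\end{equation}
\item[(b)] If $\tilde f_T$ is fully pretrained and the design is regular, then for every distribution $\mu$ on $\cG_b$,
\[
\cR_\mu(\tilde f_T)\leq\cR_\mu^*+C\min\Bigl\{\frac{1+\KL(\mu,\pi_b)}{n},\,n^{-2\beta/(2\beta+d)}\Bigr\}.
\]
\item[(c)] Let the design be regular and $\varrho=\mathsf{ReLU}$. For every $k\geq1$ there exist $k',k'',n_0$ such that, if $n\geq n_0$, $H=1$, $L=\dm=\df=\lceil n^{k'}\rceil$ and $T\geq n^{k''}$, then
\[
\cR_\mu(\tilde f_T)\leq\cR_\mu^*+C\,\frac{\log\{2+\chi^2(\mu,\pi_b)\}}{n}\qquad\text{whenever }\chi^2(\mu,\pi_b)\leq n^k.
\]
\end{enumerate}
\end{thm}

The Transformer is given neither $\beta$ nor $\mu$. Since $\KL\leq\log(1+\chi^2)$, the supremum in~\eqref{eq:efficient} covers $\chi^2$-balls of radius $\exp\{o(N_b)\}$. Parts~(b) and~(c) also bound the value of fine-tuning: under a bounded shift, no amount of further training on independent tasks from $\mu$ can lower the risk by more than $O(1/n)$.

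\subsection{In-context learning for multi-index models}

In the multi-index model, the posterior is also a mixture over projections. Different components can have the same rate, and the law of $\varphi_U(X)$ need not have a density bounded away from zero. The Transformer nevertheless attains the optimal constant.

\begin{thm}\label{thm:multi}
Consider the multi-index model, let $b=(\beta,r)\in\cA$, and let $\tilde f_T$ be fully pretrained for each $n$.
\begin{enumerate}
\item[(a)] For every distribution $\mu$ on $\cG_b$, we have $\cR_\mu(\tilde f_T)\leq Cn^{-2\beta/(2\beta+r)}$.
\item[(b)] The convergence~\eqref{eq:efficient} holds for every bounded sequence $(\kappa_n)$. If $P_X$ has a Lebesgue density, then it holds whenever $\kappa_n=o(N_b)$.
\end{enumerate}
\end{thm}

\subsection{Lower bounds on the risk and the regret}

\begin{thm}\label{thm:lower}
Consider either model, and let $b\in\cA$.
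\begin{enumerate}
\item[(a)] For all $n$ and $\mu$, we have $\cR^*_\mu\geq c\{N_b+\KL(\mu,\pi_b)\}^{-2\beta/r}$.
\item[(b)] Let $\kappa\geq\log2$ in the Besov model, and $\kappa\geq C\log n$ in the multi-index model. For $n\geq C$,
\[
\inf_f\ \sup_{\mu:\,\dd\mu/\dd\pi_b\leq e^\kappa}\Reg_\mu(f)\geq c\,\frac{\min(\kappa,N_b)}{n},
\]
where the predictor $f$ may depend on $\pi$, $b$ and $\kappa$.
\end{enumerate}
\end{thm}

Part~(a) extends Theorem~4.4 of \citet{ma} from bounded density ratios to $\KL(\mu,\pi_b)=O(N_b)$. The distributions in part~(b) satisfy $\KL(\mu,\pi_b)\leq\log\{1+\chi^2(\mu,\pi_b)\}\leq\kappa$. Hence Theorem~\ref{thm:besov}(b) and~(c) are minimax optimal, up to constants, over the respective balls of radius at least one. Since $\cR_\mu^*\leq CN_b/n$, part~(b) also shows that no predictor satisfies~\eqref{eq:efficient} unless $\kappa_n=o(N_b)$.

\section{Conclusion}

In the models considered here, a Transformer pretrained on a mixture performs asymptotically as well as the best predictor for the test distribution, until the relative entropy of the shift is comparable with the effective number $N_b$ of parameters of a task. For Besov tasks with a regular design, each unit of relative entropy costs order $1/n$ in the worst case.

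We have not determined the exact order of the regret for multi-index models or irregular designs. Our polynomial pretraining bound covers regular Besov designs and polynomial $\chi^2$-radii, and its exponents are not optimised. The other guarantees use full pretraining, for which we claim no polynomial bound. All our results concern empirical risk minimisers and do not address how they are computed.

\appendix

\section{Notation and standard inequalities}

We write $|v|$ for the Euclidean norm of a vector, $|I|$ for the volume of a region, $|\cS|$ for the cardinality of a finite set, and $\preceq$ for the positive semidefinite order. Let $\pp_g$ be the density of $\cD_n$ under the task $g$, with respect to $(P_X\otimes\Leb)^{\otimes n}$, and let $\pp_\mu\coloneqq\int\pp_g\,\dd\mu(g)$. If $|g|,|g'|\leq R$, then Gaussian integration gives
\begin{equation}\label{eq:gauss}
\begin{aligned}
\int\pp_g^2/\pp_{g'}&=\bigl\{\E e^{(g-g')^2(X)/\sigma^2}\bigr\}^n\leq e^{Cn\|g-g'\|^2},\\
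\int\pp_g^{2/3}\pp_{g'}^{1/3}&=\bigl\{\E e^{-(g-g')^2(X)/(9\sigma^2)}\bigr\}^n\leq e^{-cn\|g-g'\|^2}.
\end{aligned}
\end{equation}
The Donsker--Varadhan inequality states that
\begin{equation}\label{eq:DV}
\E_P\Xi\leq\KL(P,Q)+\log\E_Qe^\Xi.
\end{equation}
Taking $\Xi=1_E\log\{1/Q(E)\}$ and $\Xi=\log(\dd Q/\dd Q')$ yields, respectively,
\begin{align}
P(E)&\leq\frac{\KL(P,Q)+\log2}{\log\{1/Q(E)\}},\label{eq:event}\\
\KL(P,Q')&\leq2\KL(P,Q)+\log\{1+\chi^2(Q,Q')\}.\label{eq:triangle}
\end{align}
We also use the matrix Chernoff inequality \citep[Theorem~1.1]{tropp}. If $M_1,\ldots,M_m$ are independent positive semidefinite $D\times D$ matrices with mean $I$ and norm at most $B$, then
\begin{equation}\label{eq:chernoff}
\Pr\Bigl(\Bigl\|\frac1m\sum_{i=1}^mM_i-I\Bigr\|_\op>t\Bigr)\leq2De^{-mt^2/(3B)}\qquad\text{for }0<t<1.
\end{equation}

\section{Wavelets and the pretraining priors}

Dyadic cubes are taken to be half-open, except at the upper boundary, so that those of a given level partition $[0,1]^p$. We use the following properties of the construction of \citet{cdv}.
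\begin{itemize}
\item[(W1)] Level $\ell$ contains at most $C2^{\ell p}$ functions. Each satisfies $\|\psi_j\|_\infty+2^{-\ell}\|\nabla\psi_j\|_\infty\leq C2^{\ell p/2}$ and vanishes outside a set $I_j$ of diameter at most $C2^{-\ell}$ that is a union of dyadic cubes of side $2^{-\ell}$. A point lies in at most $C$ of the sets $I_j$ of a given level. For large $\ell$, a subcube of fixed side length contains at least $c2^{\ell p}$ of them.
\item[(W2)] For $J>\ell_0$, let $\cW_J\coloneqq\mathrm{span}\{\psi_j:|j|<J\}$. Its restriction to a dyadic cube $I$ of side $2^{-J}$ has dimension at most $C$, and $\sup_If^2\leq C2^{Jp}\int_If^2$ for $f\in\cW_J$.
\end{itemize}
For (W2), note that $\cW_J$ is spanned by the scaling functions at level $J$. After rescaling $I$ to the unit cube, only finitely many spaces occur, each a finite-dimensional space of continuous functions.

Let $\gamma\coloneqq\min_{a\in\cA}\min(\alpha,1)/2$. For a set $\cS$ of indices, $\theta_\cS$ denotes $\theta$ with the other coordinates set to zero. Summing the bounds of (W1) over levels gives, for $\theta\in\Theta$,
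\begin{equation}\label{eq:tail}
\|h_{\theta_\cS}\|_\infty\leq C2^{-\ell\alpha}\ \text{ if }\cS\subseteq\{j:|j|\geq\ell\},\qquad|h_\theta(z)-h_\theta(z')|\leq C|z-z'|^\gamma.
\end{equation}
In particular, $\|g_{U,\theta}-g_{U',\theta}\|_\infty\leq C\|U-U'\|_\op^\gamma$. For $t\leq1$, the set of matrices $U$ can be partitioned into at most $(C/t)^{dp}$ cells of diameter at most $t$. By invariance, every ball of radius $t$ in this set has prior mass at least $(ct)^{dp}$. We write $Q_U$ for the law of $\varphi_U(X)$.

\begin{lemma}\label{lem:bessel}
For each $a$, $U$ and $\ell\geq C$, there is a set $\cJ_\ell(U)$ of at least $c2^{\ell p}$ indices at level $\ell$ with the following property. For every $f\in L^2(P_X)$, there are $f_j\in[-\tau_j,\tau_j]$, not depending on $\theta$, such that
\[
\|g_{U,\theta}-f\|^2\geq c\sum_{j\in\cJ_\ell(U)}(\theta_j-f_j)^2\qquad\text{for all }\theta\in\Theta.
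\]
\end{lemma}
\begin{proof}
An orthogonal projection of Lebesgue measure on a ball has density bounded below on the concentric ball of half the radius. Hence $Q_U\geq c\,\Leb$ on a cube $I$ of side $c$, with constants independent of $U$. Let $\cJ_\ell(U)\coloneqq\{j:|j|=\ell,\ I_j\subseteq I\}$ and $h(z)\coloneqq\E\{f(X)\mid\varphi_U(X)=z\}$. By Jensen's inequality, $\|g_{U,\theta}-f\|^2\geq c\int_I(h_\theta-h)^2$. Apply Bessel's inequality, and let $f_j$ be $\int_Ih\psi_j$ clipped to $[-\tau_j,\tau_j]$.
\end{proof}

The next estimates are versions of those in Appendix~F of \citet{ma}. We include a proof because we need uniformity in the centres.

\begin{lemma}\label{lem:prior}
Let $a\in\cA$ and $t\in(0,1]$.
\begin{enumerate}
\item[(a)] For all $g_0\in\cG_a$, we have $\pi_a(\|g-g_0\|_\infty\leq t)\geq\exp(-Ct^{-1/s_a})$.
\item[(b)] The set $\cG_a$ is covered by at most $\exp(Ct^{-1/s_a})$ supremum norm balls of radius $t$ centred in $\cG_a$.
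\item[(c)] For all $f\in L^2(P_X)$, we have $\pi_a(\|g-f\|\leq t)\leq C\exp(-ct^{-1/s_a})$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Write $g_0=g_{U_0,\theta^0}$ and take $J\geq\ell_0$. Consider the event that $\|U-U_0\|_\op\leq2^{-J\alpha/\gamma}$ and $|\theta_j-\theta_j^0|\leq\tau_j2^{-2(J-|j|)\alpha}$ for all $|j|\leq J$. On this event, $\|g-g_0\|_\infty\leq C2^{-J\alpha}$. The negative logarithm of its probability is at most $CJ+C\sum_{\ell\leq J}2^{\ell p}(1+J-\ell)\leq C2^{Jp}$. Choose the least $J$ with $C2^{-J\alpha}\leq t$.

(b) The balls of radius $t/3$ around a maximal $t$-separated subset are disjoint. Apply~(a).

(c) We may assume that $t$ is small. Condition on $U$ and use Lemma~\ref{lem:bessel}. The events $\{|\theta_j-f_j|\geq c_0\tau_j/2\}$ are independent, and each has probability at least $1/2$. By Hoeffding's inequality, at least a quarter of those with $j\in\cJ_\ell(U)$ occur, except with probability $\exp(-c2^{\ell p})$. In that case $\|g-f\|\geq c2^{-\ell\alpha}$. Choose the largest $\ell$ for which this exceeds $t$.
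\end{proof}

\section{Proof of Proposition~\ref{prop:decomp}}\label{app:decomp}

Let $g_0\in\cG_b$, and let $\pi'$ be $\pi_b$ conditioned on $\|g-g_0\|_\infty\leq\epsilon_b$. Lemma~\ref{lem:prior}(a) gives $\pp_\pi\geq e^{-CN_b}\pp_{\pi'}$. By convexity of $x\mapsto1/x$ and~\eqref{eq:gauss},
\begin{equation}\label{eq:dominate}
\int\pp_{g_0}^2/\pp_\pi\leq e^{CN_b}\int\Bigl(\int\pp_{g_0}^2/\pp_g\Bigr)\dd\pi'(g)\leq e^{C'N_b}.
\end{equation}
By convexity again, the same bound holds for $\int\pp_\mu^2/\pp_\pi$. By data processing, this integral is also at most $1+\chi^2(\mu,\pi)\leq\{1+\chi^2(\mu,\pi_b)\}/\lambda_b$.

Let $\Xi\coloneqq\E(\|f-g_\pi\|^2\mid\cD_n)\in[0,4R^2]$, the expectation being over the pretraining data. Then $\int\Xi\,\pp_\pi=\cE(f)$, and the Cauchy--Schwarz inequality gives
\[
\E_\mu\|f-g_\pi\|^2=\int\Xi\,\pp_\mu\leq2R\Bigl\{\cE(f)\int\pp_\mu^2/\pp_\pi\Bigr\}^{1/2}.
\]
The result follows from $\|f-g_\mu\|^2\leq2\|f-g_\pi\|^2+2\|g_\pi-g_\mu\|^2$.\qed

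\section{Posterior contraction and adaptation}

We first prove contraction uniformly over tasks, by summing square roots of likelihoods as in \citet{walker}.

\begin{lemma}\label{lem:contract}
There is a constant $M$ such that, for all $b\in\cA$, $g_0\in\cG_b$ and $n$,
\[
\E_{g_0}\pi(\|g-g_0\|>M\epsilon_b\mid\cD_n)\leq Ce^{-N_b}.
\]
Consequently, $\E_{g_0}\|g_\pi-g_0\|^2\leq\E_{g_0}\int\|g-g_0\|^2\,\dd\pi(g\mid\cD_n)\leq C\epsilon_b^2$.
\end{lemma}
\begin{proof}
For a set $E$ of tasks, put $\pp_{a,E}\coloneqq\int_E\pp_g\,\dd\pi_a(g)$ and $\Gamma_a(E)\coloneqq\int(\pp_{g_0}\pp_{a,E})^{1/2}$. Since $x\leq x^{1/3}$ on $[0,1]$, H\"older's inequality and~\eqref{eq:dominate} give
\begin{equation}\label{eq:holder}
\E_{g_0}\pi(E\mid\cD_n)\leq\int\pp_{g_0}\Bigl(\frac{\sum_a\pp_{a,E}}{\pp_\pi}\Bigr)^{1/3}\leq e^{CN_b}\Bigl\{\sum_a\Gamma_a(E)\Bigr\}^{2/3}.
\end{equation}
The set function $\Gamma_a$ is subadditive, and $\Gamma_a(E)\leq\pi_a(E)^{1/2}$. If $E$ lies within distance $t$ of some $g_1\in\cG_a$, then H\"older's inequality, convexity and~\eqref{eq:gauss} yield
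\[
\Gamma_a(E)\leq\Bigl(\int\pp_{g_0}^{2/3}\pp_{g_1}^{1/3}\Bigr)^{3/4}\Bigl(\int\pp_{a,E}^2/\pp_{g_1}\Bigr)^{1/4}\leq e^{-cn\|g_1-g_0\|^2+Cnt^2}.
\]
Take $t=\max(\epsilon_a,\epsilon_b)$. By Lemma~\ref{lem:prior}(b), $\cG_a$ is covered by $e^{Cnt^2}$ balls of radius $t$. Hence, for $M>1$,
\[
\Gamma_a(\|g-g_0\|>Mt)\leq\exp\bigl[-\{c(M-1)^2-C\}nt^2\bigr].
\]
If $\epsilon_a>\epsilon_b$, then we also need to account for $\{\|g-g_0\|\leq M\epsilon_a\}$. By Lemma~\ref{lem:prior}(c), the value of $\Gamma_a$ on this set is at most $C\exp(-cM^{-1/s_a}N_a)$, and in this case $N_a/N_b\to\infty$. Since $nt^2\geq N_b$, taking first $M$ and then $n$ large makes~\eqref{eq:holder} at most $e^{-N_b}$ for $E=\{\|g-g_0\|>M\epsilon_b\}$. Smaller $n$ are absorbed into $C$. The last claim follows from Jensen's inequality and boundedness.
\end{proof}

Given $b$, let $\bar\pi$ be the mixture of those $\pi_a$ with $s_a=s_b$, with weights proportional to $\lambda_a$. In the Besov model, $\bar\pi=\pi_b$. Lemma~\ref{lem:contract} also applies to $\bar\pi$, and we use one value of $M$ for all these priors.

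\begin{lemma}\label{lem:select}
For every distribution $\mu$ on $\cG_b$, we have $\E_\mu\|g_\pi-g_{\bar\pi}\|^2\leq C\{1+\KL(\mu,\pi_b)\}/n$.
\end{lemma}
\begin{proof}
We may assume that $n$ is large. Draw a label and a task $g$ from $\pi$, generate $\cD_n$, and draw a second label and task $g'$ from the posterior. The two draws are exchangeable. Suppose that $s_a<s_{a'}$. By Lemmas~\ref{lem:contract} and~\ref{lem:prior}(b),(c), the probability that the labels are $(a,a')$ is at most
\[
Ce^{-N_a}+\pi_a\Bigl(\inf_{f\in\cG_{a'}}\|g-f\|\leq M\epsilon_a\Bigr)\leq Ce^{-N_a}+C\exp\bigl(CN_a^{s_a/s_{a'}}-cN_a\bigr)\leq Ce^{-c'N_a}.
\]
The same holds for $(a',a)$, and $N_a\geq N_{a'}$. Thus $w\coloneqq\pi(s_a\neq s_b\mid\cD_n)$ satisfies $\E_{\pi_b}w\leq Ce^{-cN_b}$. By Markov's inequality, the event $\{w>e^{-cN_b/2}\}$ has probability at most $Ce^{-cN_b/2}$ under $\pp_{\pi_b}$. Now~\eqref{eq:event} and data processing give
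\[
\E_\mu w\leq C\{1+\KL(\mu,\pi_b)\}/N_b.
\]

Let $g_0\sim\mu$ be the task generating the data, and put $E\coloneqq\{\|g-g_0\|>M\epsilon_b\}$. We have
\[
g_\pi-g_{\bar\pi}=\iint1_{\{s_a\neq s_b\}}(g-g')\,\dd\pi(a,g\mid\cD_n)\,\dd\bar\pi(g'\mid\cD_n).
\]
By Jensen's inequality, $\|g_\pi-g_{\bar\pi}\|^2\leq4M^2\epsilon_b^2w+4R^2\{\pi(E\mid\cD_n)+\bar\pi(E\mid\cD_n)\}$. Take expectations, and use Lemma~\ref{lem:contract} and $\epsilon_b^2/N_b=1/n$.
\end{proof}

\section{Stability of the posterior mean}\label{app:stable}

\subsection{General theory}

We write $\mathsf m(\rho)$ for the mean of a distribution $\rho$ on a Euclidean space. The next lemma combines the decomposition of \citet{bb} with the duality argument of \citet{bobkov}.

\begin{lemma}\label{lem:tilt}
Let $\nu$ be a compactly supported distribution on a Euclidean space, and put $\Lambda(u)\coloneqq\log\int e^{u^\top\theta}\dd\nu(\theta)$. Suppose that $F\succ0$, that $\nabla^2\Lambda\preceq F^{-1}$ everywhere and that $0\preceq W\preceq F/2$. If $\dd\rho\propto e^{u^\top\theta+\theta^\top W\theta/2}\dd\nu$ for some $u$, then every distribution $\rho'\ll\rho$ satisfies
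\[
v^\top Fv\leq4\KL(\rho',\rho),\qquad\text{where }v\coloneqq\mathsf m(\rho')-\mathsf m(\rho).
\]
\end{lemma}
\begin{proof}
Let $\tilde\Lambda(u)\coloneqq\log\int e^{u^\top\theta+\theta^\top W\theta/2}\dd\nu$. By Gaussian integration,
\[
e^{\tilde\Lambda(u)-u^\top F^{-1}u}\propto\int\exp\bigl\{\Lambda(u+W^{1/2}z)-|z|^2/2-u^\top F^{-1}u\bigr\}\,\dd z.
\]
With $y=u+W^{1/2}z$, the exponent is the sum of $\Lambda(y)-y^\top F^{-1}y/2$, which is concave, and
\[
y^\top F^{-1}y/2-|z|^2/2-u^\top F^{-1}u\leq z^\top W^{1/2}F^{-1}W^{1/2}z-|z|^2/2\leq0.
\]
A non-positive quadratic form is concave, so the integrand is log-concave in $(u,z)$. Marginals of log-concave functions are log-concave, by Pr\'ekopa's theorem \citep[see][]{bl}. Hence $\tilde\Lambda(u)-u^\top F^{-1}u$ is concave, and so $\log\E_\rho e^{w^\top(\theta-\mathsf m(\rho))}\leq w^\top F^{-1}w$ for all $w$. By~\eqref{eq:DV}, $w^\top v\leq\KL(\rho',\rho)+w^\top F^{-1}w$. Take $w=Fv/2$.
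\end{proof}

For the rest of this appendix, fix $a$, $U$ and an integer $m\in[n/2,n]$. Write $N=N_a$, $Q=Q_U$ and $z_i=\varphi_U(X_i)$. Let $\hat Q$ be the empirical law of $z_1,\ldots,z_m$, and let $\|\cdot\|_Q$ and $\|\cdot\|_m$ be the norms of $L^2(Q)$ and $L^2(\hat Q)$.

Given finite index sets $\cB\subseteq\cS$, the \emph{working prior} has independent coordinates indexed by $\cS$. Those in $\cB$ are uniform on $[-\tau_j,\tau_j]$, and the others have their original laws. The \emph{working posterior} $\rho$ has density proportional to $\exp(u^\top\theta-\theta^\top A\theta/2)$ with respect to the working prior, where
\[
u\coloneqq\sigma^{-2}\sum_{i\leq m}Y_i\psi_\cS(z_i),\qquad A\coloneqq\sigma^{-2}\sum_{i\leq m}\psi_\cS(z_i)\psi_\cS(z_i)^\top,\qquad\psi_\cS\coloneqq(\psi_j)_{j\in\cS}.
\]

\begin{lemma}\label{lem:diagonal}
Partition $\cS$ as $\cB\cup\cC\cup\cH$. Let $A'\succeq0$ be block diagonal, with one block on $\cB$, a diagonal block on $\cC$ and a zero block on $\cH$. Put $F_0\coloneqq A'+\mathrm{diag}(\tau_j^{-2}1_{\{j\in\cH\}})$, and suppose that
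\begin{equation}\label{eq:neardiag}
-\tfrac14c_0^2F_0\preceq A-A'\preceq\tfrac14c_0^2F_0.
\end{equation}
Then, for all responses and all $\rho'\ll\rho$, the vector $v=\mathsf m(\rho')-\mathsf m(\rho)$ satisfies $v^\top F_0v\leq4c_0^{-2}\KL(\rho',\rho)$.
\end{lemma}
\begin{proof}
We may assume that $F_0\succ0$. Otherwise, add $\varepsilon I$ to both $A$ and $A'$ on $\cB\cup\cC$, which preserves~\eqref{eq:neardiag}, and let $\varepsilon\downarrow0$, using compactness of the support. Set
\[
A_0\coloneqq A'+\tfrac14c_0^2F_0,\qquad W\coloneqq A_0-A,\qquad F\coloneqq c_0^2F_0,
\]
so that $0\preceq W\preceq F/2$. Let $\nu$ have density proportional to $e^{-\theta^\top A_0\theta/2}$ with respect to the working prior. Then $\rho$ has the form required in Lemma~\ref{lem:tilt}, and $\nabla^2\Lambda$ is the covariance matrix of a linear exponential tilt of $\nu$.

Under any such tilt, $\theta_\cB$ and the individual remaining coordinates are independent. The law of $\theta_\cB$ is a Gaussian restricted to a box, so its covariance is at most $\{(A_0)_{\cB\cB}\}^{-1}\preceq\{(F_0)_{\cB\cB}\}^{-1}$, by the inequality of \citet{bl}. For $j\in\cC$, the law of $\theta_j$ has density at most $c_0^{-2}$ with respect to such a restricted Gaussian, so its variance is at most $c_0^{-2}/(F_0)_{jj}$. For $j\in\cH$, the variance is at most $\tau_j^2$. Hence $\nabla^2\Lambda\preceq F^{-1}$, and Lemma~\ref{lem:tilt} applies.
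\end{proof}

\subsection{Application to wavelet regression}

The following definition records the cost of passing to the working posterior. In it, $C_1$ is a sufficiently large constant depending only on the model.

\begin{defn}
The pair $(\cB,\cS)$ has \emph{defect} $\Delta\geq1$ at the design $(X_i)_{i\leq m}$ if
\begin{itemize}
\item[(D1)] $|\cB|\leq\Delta$, and $m\|h_\theta-h_{\theta_\cS}\|_Q^2+m\|h_\theta-h_{\theta_\cS}\|_m^2\leq\Delta$ for all $\theta\in\Theta$;
\item[(D2)] $m\|h_{\mathsf m(\rho')}-h_{\mathsf m(\rho)}\|_Q^2\leq C_1\KL(\rho',\rho)+\Delta$ for all responses and all $\rho'\ll\rho$.
\end{itemize}
\end{defn}

\begin{lemma}\label{lem:regular}
Consider the Besov model with a regular design, and let $m=n$. There are deterministic $\cB,\cC,\cH$ and $A'$ such that, for large $n$ and with probability at least $1-e^{-n^c}$, condition~\eqref{eq:neardiag} holds and $(\cB,\cS)$ has defect $C$.
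\end{lemma}
\begin{proof}
Let the design density be $q$, with $0<q_-\leq q\leq q_+$. Choose $J$ and $J_1$ with $2^{Jd}\asymp(nN)^{1/2}$ and $2^{-J_1\alpha}\asymp n^{-k_1}$, where $k_1\geq1$ is any constant large enough that $J_1>J$. For a constant $\ell_1$ to be chosen, put
\[
\cB=\{j:|j|<\ell_1\},\qquad\cC=\{j:\ell_1\leq|j|<J\},\qquad\cH=\{j:J\leq|j|<J_1\}.
\]
Then (D1) holds with $\Delta=C$, by~\eqref{eq:tail}.

\emph{Levels below $J$.} Let $\Sigma$ be the infinite matrix of multiplication by $q$ in the wavelet basis. Fix points $x_j^*\in I_j$, let $D\coloneqq\mathrm{diag}(q(x_j^*))$, and let $\Pi_\ell$ project onto the levels at least $\ell$. Suppose first that $q$ is Lipschitz. For $\theta$ supported on level $\ell$, (W1) gives
\[
|(\Sigma-D)\theta|^2=\int\Bigl\{\sum_j\theta_j\bigl(q-q(x_j^*)\bigr)\psi_j\Bigr\}^2\leq C\,\mathrm{Lip}(q)^24^{-\ell}|\theta|^2.
\]
Summing over levels shows that $\|(\Sigma-D)\Pi_\ell\|_\op\to0$. This extends to continuous $q$ by uniform approximation, because $\Sigma-D$ is linear in $q$ and has norm at most $2\|q\|_\infty$.

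Let $\zeta>0$ be a small constant, and choose $\ell_1$ with $\|(\Sigma-D)\Pi_{\ell_1}\|_\op\leq\zeta$. The matrix $\Sigma'\coloneqq\Sigma_{\cB\cB}\oplus D_{\cB^c\cB^c}$ satisfies $\Sigma'\succeq q_-I$ and $\|\Sigma-\Sigma'\|_\op\leq2\zeta$. Let $A'$ equal $n\sigma^{-2}\Sigma'$ on $\cB\cup\cC$, and zero elsewhere. Since $\sum_{|j|<J}\psi_j^2\leq C2^{Jd}$, inequality~\eqref{eq:chernoff} gives
\[
\bigl|\|h_\theta\|_n^2-\theta^\top\Sigma'\theta\bigr|\leq3\zeta|\theta|^2\qquad\text{for all $\theta$ supported on }\cB\cup\cC,
\]
except with probability $Cn\exp\{-c(n/N)^{1/2}\}$.

\emph{Levels at least $J$.} With a failure probability of the same form, each dyadic cube of side $2^{-J}$ contains at most $2q_+n2^{-Jd}$ design points. Each $I_j$ with $j\in\cH$ then contains at most $Cn2^{-Jd}$ of them. For $\theta$ supported on a level $\ell\geq J$, it follows from (W1) that
\[
n\|h_\theta\|_n^2\leq Cn2^{-Jd}2^{\ell d}|\theta|^2\leq Cn2^{-Jd}2^{-2\ell\alpha}\sum_j\theta_j^2/\tau_j^2.
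\]
The triangle and Cauchy--Schwarz inequalities now give, for all $\theta\in\mathbb R^\cS$,
\[
n\|h_{\theta_\cH}\|_n^2\leq Cn2^{-J(d+2\alpha)}\sum_{j\in\cH}\theta_j^2/\tau_j^2,\qquad\text{where }n2^{-J(d+2\alpha)}=(N/2^{Jd})^{1+2s_a}\to0.
\]

\emph{Conclusion.} With $\theta'=\theta_{\cB\cup\cC}$, we have $\bigl|\|h_\theta\|_n^2-\|h_{\theta'}\|_n^2\bigr|\leq\zeta\|h_{\theta'}\|_n^2+(1+\zeta^{-1})\|h_{\theta_\cH}\|_n^2$. Therefore
\[
|\theta^\top(A-A')\theta|\leq C\zeta n|\theta'|^2+o(1)\sum_{j\in\cH}\theta_j^2/\tau_j^2,
\]
with $C$ independent of $\zeta$. This proves~\eqref{eq:neardiag} for small $\zeta$ and large $n$. Finally, $F_0\succeq cnI$ and $\|h_v\|_Q^2\leq q_+|v|^2$, so Lemma~\ref{lem:diagonal} gives (D2).
\end{proof}

For a general design, we sort the wavelets near the critical resolution according to the local behaviour of $Q$.

\begin{lemma}\label{lem:general}
Consider either model and fix $\delta\in(0,1)$. There are pairs $(\cB,\cS)$ and numbers $\Delta(a,U)\leq C_\delta N$, measurable in $U$ and not depending on the data, with the following properties.
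\begin{enumerate}
\item[(a)] For $n\geq n_0(\delta)$, all $m\in[n/2,n]$ and each $U$, the pair has defect $\Delta(a,U)$ with probability at least $1-e^{-\log^2n}$. The constant $C_1$ does not depend on $\delta$.
\item[(b)] For each $U$, we have $\limsup_n\Delta(a,U)/N\leq\delta$. If $P_X$ has a Lebesgue density, then $\limsup_n\sup_U\Delta(a,U)/N\leq\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
We will choose $K\in\mathbb N$ and then $\zeta\in(0,1)$, depending on $\delta$. Constants without a subscript do not depend on these choices. Put $\ell_n\coloneqq\lceil p^{-1}\log_2N\rceil$, $J\coloneqq\ell_n+K$ and $q_j\coloneqq Q(I_j)/|I_j|$. Call an index with $\ell_n-K\leq|j|<J$
\begin{itemize}
\item \emph{rough} if the total variation $|Q-q_j\Leb|(I_j)$ exceeds $\zeta^2|I_j|$;
\item \emph{light} if it is not rough and $q_j<\zeta$;
\item \emph{flat} if it is not rough and $q_j\geq\zeta$.
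\end{itemize}
Let $\cB$ consist of the rough indices and all those with $|j|<\ell_n-K$. Let $\cC$ consist of the flat indices, and put $\cH=\emptyset$ and $\cS=\cB\cup\cC$.

\emph{Step 1: few indices are rough.} Denote their number by $n_{\mathrm r}\leq C2^{Kp}N$. Let $q$ be the density of the absolutely continuous part of $Q$. By Lebesgue's differentiation theorem for measures \citep[Section~3.4]{folland}, for Lebesgue almost every $z$, the measure $|Q-q(z)\Leb|$ gives mass $o(t^p)$ to the ball of radius $t$ around $z$. Such a point lies in no rough $I_j$ once $n$ is large. By (W1) and dominated convergence,
\[
n_{\mathrm r}\leq CK2^{Jp}\,\Leb\Bigl(\bigcup_{j\text{ rough}}I_j\Bigr)=o(N).
\]
If $P_X$ has a density $q_X$, then $Q$ has density $q$, and $\int_{I_j}|q-q_j|\leq|I_j|^{-1}\int_{I_j}\int_{I_j}|q(z)-q(z')|\,\dd z\,\dd z'$. Extending densities by zero and summing over $j$, we obtain
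\[
n_{\mathrm r}\leq CK\zeta^{-2}2^{Jp}\sup_{|v|\leq C2^{K-\ell_n}}\|q(\cdot+v)-q\|_{L^1}\leq C_\delta N\sup_{|v|\leq C2^{K-\ell_n}}\|q_X(\cdot+v)-q_X\|_{L^1}.
\]
For the last inequality in the multi-index model, note that translating $X$ by $2Uv$ translates $\varphi_U(X)$ by $v$. The right-hand side is $o(N)$ and does not depend on $U$.

\emph{Step 2: the discarded coefficients.} The union $E$ of the light sets $I_j$ has $Q(E)\leq CK\zeta$. By Hoeffding's inequality, also $\hat Q(E)\leq CK\zeta$, except with probability $e^{-2m\zeta^2}$. By~\eqref{eq:tail},
\[
|h_\theta-h_{\theta_\cS}|\leq C2^{-J\alpha}+C2^{(K-\ell_n)\alpha}1_E.
\]
Since $|\cB|\leq C2^{-Kp}N+n_{\mathrm r}$, condition (D1) holds for any
\begin{equation}\label{eq:defect}
\Delta\geq CN\bigl(2^{-Kp}+2^{-2K\alpha}+K2^{2K\alpha}\zeta\bigr)+n_{\mathrm r}.
\end{equation}

\emph{Step 3: flat wavelets are nearly orthogonal to all others.} We claim that, with $\zeta'\coloneqq C2^{2Kp}\zeta$,
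\begin{equation}\label{eq:flat}
\Bigl|\int_{I_j}ff'\,\dd\hat Q-q_j\int_{I_j}ff'\Bigr|\leq\zeta'q_j\|f\|_{L^2(I_j)}\|f'\|_{L^2(I_j)}\qquad(j\in\cC,\ f,f'\in\cW_J),
\end{equation}
except with probability $C_\delta Ne^{-c_\delta n/N}$. With $Q$ in place of $\hat Q$, this follows from (W2) and $|Q-q_j\Leb|(I_j)\leq\zeta q_j|I_j|$. To pass to $\hat Q$, take an $L^2(I_j)$-orthonormal basis of the restriction of $\cW_J$ to $I_j$. It has at most $C_\delta$ elements. For any two of them, $f$ and $f'$, the function $ff'1_{I_j}/q_j$ has supremum norm and second $Q$-moment at most $C_\delta N$. Bernstein's inequality and a union bound prove the claim.

Take $\zeta'\leq1/2$, so that~\eqref{eq:flat} gives $q_j\|f\|^2_{L^2(I_j)}\leq2\int_{I_j}f^2\dd\hat Q$. Put $|\theta|_q^2\coloneqq\sum_{j\in\cC}q_j\theta_j^2$. For $\theta,\theta'\in\mathbb R^\cS$, apply~\eqref{eq:flat} to $\psi_j$ and $h_{\theta'}$, and then use the Cauchy--Schwarz inequality and (W1). This gives
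\[
\Bigl|\int h_{\theta_\cC}h_{\theta'}\,\dd\hat Q-\sum_{j\in\cC}q_j\theta_j\theta_j'\Bigr|\leq\zeta'|\theta|_q\Bigl(2\sum_{j\in\cC}\int_{I_j}h_{\theta'}^2\,\dd\hat Q\Bigr)^{1/2}\leq\zeta''|\theta|_q\|h_{\theta'}\|_m,
\]
where $\zeta''\coloneqq C\sqrt K\zeta'$. We require $\zeta''\leq c_0^2/12$. Taking $\theta'=\theta_\cC$ shows that $\|h_{\theta_\cC}\|_m\leq2|\theta|_q$, and hence that $\bigl|\|h_{\theta_\cC}\|_m^2-|\theta|_q^2\bigr|\leq2\zeta''|\theta|_q^2$. Taking $\theta'=\theta_\cB$ bounds the cross term. Together,
\[
\bigl|\|h_\theta\|_m^2-\|h_{\theta_\cB}\|_m^2-|\theta|_q^2\bigr|\leq3\zeta''\bigl(\|h_{\theta_\cB}\|_m^2+|\theta|_q^2\bigr).
\]
This is~\eqref{eq:neardiag} for $A'=A_{\cB\cB}\oplus m\sigma^{-2}\mathrm{diag}(q_j)_{j\in\cC}$. By Lemma~\ref{lem:diagonal}, $v=\mathsf m(\rho')-\mathsf m(\rho)$ satisfies
\[
m\|h_v\|_m^2\leq5\sigma^2c_0^{-2}\KL(\rho',\rho).
\]

\emph{Step 4: from the empirical norm to the population norm.} Put $\phi\coloneqq(2^{-|j|p/2}\psi_j)_{|j|<J}$, so that $|\phi|^2\leq CJ$. Let $G$ and $\hat G$ be its second moment matrices under $Q$ and $\hat Q$, and let $\varepsilon\coloneqq m^{-1}\log^4n$. Apply~\eqref{eq:chernoff}, with $t=1/2$, to the matrices
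\[
(G+\varepsilon I)^{-1/2}\{\phi(z_i)\phi(z_i)^\top+\varepsilon I\}(G+\varepsilon I)^{-1/2},
\]
whose norms are at most $1+CJ/\varepsilon$. For large $n$, we obtain $G\preceq2\hat G+\varepsilon I$, except with probability $e^{-c\log^3n}$. Since $|v_j|\leq2\tau_j$, it follows that
\[
m\|h_v\|_Q^2\leq2m\|h_v\|_m^2+\log^4n\sum_{j\in\cS}2^{|j|p}v_j^2\leq10\sigma^2c_0^{-2}\KL(\rho',\rho)+CJ\bigl(1+2^{J(p-2\alpha)}\bigr)\log^4n.
\]
The last term is $o(N)$. Let $\Delta(a,U)$ be one plus the sum of this term and the right-hand side of~\eqref{eq:defect}. Choose $K$, and then $\zeta$, so that the first term in~\eqref{eq:defect} is at most $\delta N$ and the requirements of Step~3 hold. The claims now follow from Step~1 and a union bound.
\end{proof}

\section{Proofs for Section~\ref{sec:main}}\label{app:main}

Fix $b\in\cA$, and write $N=N_b$ and $\epsilon=\epsilon_b$.

\subsection{A comparison lemma}

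Let $\PP$ be the joint law of $(a,U,\theta,\cD_n)$ under $\bar\pi$, and write $g=g_{U,\theta}$. Let $\mathfrak M(\kappa)$ be the set of joint laws $\MM$ with $\KL(\MM,\PP)\leq\kappa$ under which $(X_1,\ldots,X_n)\sim P_X^{\otimes n}$.

A test distribution $\mu$ with $\KL(\mu,\pi_b)\leq\kappa$ gives two members of $\mathfrak M(\kappa+\log(1/\lambda_b))$. Under $\MM_1$, we set $a=b$, reweight the prior of $(U,\theta)$ by $(\dd\mu/\dd\pi_b)(g)$, and generate data from $g$. Under $\MM_2$, we draw $\cD_n$ from $\pp_\mu$, and then draw $(a,U,\theta)$ from its conditional law under $\PP$. The divergence bound for $\MM_2$ follows from that for $\MM_1$ by data processing. The data have the same law in both cases, and
\begin{equation}\label{eq:twolaws}
\E_{\MM_1}(g\mid\cD_n)=g_\mu,\qquad\E_{\MM_2}(g\mid\cD_n)=g_{\bar\pi}.
\end{equation}
It therefore suffices to find one estimator that is close to $\E_\MM(g\mid\cD_n)$ under every such law $\MM$.

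Let $m=n-k$, where $0\leq k\leq n/2$. Take the pairs $(\cB,\cS)$ and defects $\Delta(a,U)$ from Lemma~\ref{lem:general}, or from Lemma~\ref{lem:regular} when it applies. For each $a$ with $s_a=s_b$, partition the set of matrices $U$ into at most $n^C$ measurable cells of diameter at most $n^{-1/\gamma}$. In each cell, choose a representative $\bar U$ at which $\Delta(a,\cdot)$ is within one of its infimum. Let $\cV$ be the set of pairs $(a,\bar U)$, and let $V\in\cV$ represent $(a,U)$. In the Besov model, $\cV$ has one element. For $v=(a,\bar U)\in\cV$, let $\rho_v$ be the corresponding working posterior based on $\cD_m$, and put $\hat g_v\coloneqq g_{\bar U,\mathsf m(\rho_v)}$. Note that $|\hat g_v|\leq R$.

\begin{lemma}\label{lem:compare}
For all $n$ above a threshold depending only on $\delta$ and the model, every $\MM\in\mathfrak M(\kappa)$ satisfies
\[
\E_\MM\bigl\|\E_\MM(g\mid a,U,\cD_n)-\hat g_V\bigr\|^2\leq\frac Cn\bigl\{\kappa+\E_\MM\Delta(a,U)+k\,\E_\MM\|g-\hat g_V\|^2\bigr\},
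\]
where $C$ does not depend on $\delta$ or $k$.
\end{lemma}
\begin{proof}
Let $\Omega$ be the event that, for every $v\in\cV$, the corresponding pair has defect $\Delta(v)$. It depends only on $X_1,\ldots,X_m$, so a union bound gives $\MM(\Omega^c)\leq1/n$. Below, $(\cB,\cS)$ is the pair belonging to $V=(a,\bar U)$. Note that $\Delta(V)\leq2\Delta(a,U)$. We construct a law $\PP'$ in three stages.
\begin{enumerate}
\item Draw $(a,U,X_1,\ldots,X_m)$ as under $\PP$.
\item On $\Omega^c$, draw $(\theta,Y_1,\ldots,Y_m)$ as under $\PP$. On $\Omega$, draw $\theta$ from its prior with the coordinates in $\cB$ made uniform, and generate the responses from $g_{\bar U,\theta_\cS}$.
\item Generate the last $k$ examples from the task $\hat g_V$.
\end{enumerate}
We bound $\log(1+\chi^2)$ for the conditional law under $\PP$ relative to that under $\PP'$ at each stage. It is zero at the first stage, and at the second stage on $\Omega^c$. At the second stage on $\Omega$, it is at most
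\[
|\cB|\log(1/c_0)+\sigma^{-2}\sup_{\theta\in\Theta}\sum_{i\leq m}(g_{U,\theta}-g_{\bar U,\theta_\cS})^2(X_i)\leq C\Delta(V),
\]
by (D1) and $\|g_{U,\theta}-g_{\bar U,\theta}\|_\infty\leq C/n$. At the third stage it is at most $Ck\|g-\hat g_V\|^2$, by~\eqref{eq:gauss}. Applying~\eqref{eq:triangle} at each stage and using the chain rule, we obtain
\begin{equation}\label{eq:working}
\KL(\MM,\PP')\leq2\kappa+C\,\E_\MM\Delta(V)+Ck\,\E_\MM\|g-\hat g_V\|^2.
\end{equation}

On $\Omega$, the conditional law of $\theta_\cS$ given $(a,U,\cD_n)$ under $\PP'$ is $\rho_V$, since the third stage uses only $V$ and $\cD_m$. Let $\rho'$ be the corresponding conditional law under $\MM$. The chain rule gives $\E_\MM\{1_\Omega\KL(\rho',\rho_V)\}\leq\KL(\MM,\PP')$. On $\Omega$, conditions (D1) and (D2) give
\[
\bigl\|\E_\MM(g\mid a,U,\cD_n)-g_{\bar U,\mathsf m(\rho')}\bigr\|^2\leq\frac{C\Delta(V)}n,\qquad\bigl\|g_{\bar U,\mathsf m(\rho')}-\hat g_V\bigr\|^2\leq\frac Cn\{\KL(\rho',\rho_V)+\Delta(V)\}.
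\]
Combine these bounds with~\eqref{eq:working}. The event $\Omega^c$ contributes at most $4R^2/n$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:besov}}

Take $k=0$. In the Besov model, $(a,U)$ and $V$ are deterministic under $\PP$, so $\hat g_V$ is a function of the data alone. Apply Lemma~\ref{lem:compare} to $\MM_1$ and $\MM_2$. By~\eqref{eq:twolaws}, the triangle inequality and Lemma~\ref{lem:select},
\[
\Reg_\mu(g_\pi)\leq\frac Cn\{\KL(\mu,\pi_b)+\Delta(b,U)\}
\]
for large $n$. For a regular design, $\Delta(b,U)$ is constant. In general, $C$ does not depend on $\delta$, and $\Delta(b,U)\leq2\delta N$ for large $n$. Hence
\[
\Delta_n\coloneqq\max\Bigl[1,\ \sup_\mu\bigl\{n\Reg_\mu(g_\pi)/C-\KL(\mu,\pi_b)\bigr\}\Bigr]=o(N).
\]
Small values of $n$ are covered by $\Reg_\mu(g_\pi)\leq4R^2$.\qed

\subsection{The posterior regression function in the multi-index model}

\begin{prop}\label{prop:multi}
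Under either condition of Theorem~\ref{thm:multi}(b), $\sup_{\mu:\,\KL(\mu,\pi_b)\leq\kappa_n}\Reg_\mu(g_\pi)=o(\epsilon^2)$.
\end{prop}
\begin{proof}
Put $\kappa=\kappa_n+\log(1/\lambda_b)$. Fix small $t,\delta>0$, and take $k=\lceil tn\rceil$. We estimate $V$ by hold-out validation: let $\hat v$ minimise $\sum_{i>m}\{Y_i-\hat g_v(X_i)\}^2$ over $v\in\cV$. Define
\[
e_v\coloneqq\|\hat g_v-g\|^2,\qquad\mathcal L_v\coloneqq\sum_{i>m}\bigl[\{Y_i-\hat g_v(X_i)\}^2-\{Y_i-g(X_i)\}^2\bigr].
\]
Under $\PP$, condition on $(a,U,\theta,\cD_m)$. For $|s|\leq1$, the conditional expectation of $e^{s\mathcal L_v}$ is
\[
\Bigl[\int\exp\bigl\{(s+2\sigma^2s^2)(\hat g_v-g)^2\bigr\}\,\dd P_X\Bigr]^k\leq\exp\{k(s+C_2s^2)e_v\},
\]
for a constant $C_2$, because $|\hat g_v-g|\leq2R$. Thus
\[
\Xi_1\coloneqq t\mathcal L_V-kt(1+C_2t)e_V\qquad\text{and}\qquad\Xi_2\coloneqq-t\mathcal L_{\hat v}+kt(1-C_2t)e_{\hat v}
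\]
satisfy $\E_\PP e^{\Xi_1}\leq1$ and $\E_\PP e^{\Xi_2}\leq|\cV|$. Since $\mathcal L_{\hat v}\leq\mathcal L_V$, the Cauchy--Schwarz inequality gives
\[
\E_\PP\exp\bigl[\tfrac12kt\{(1-C_2t)e_{\hat v}-(1+C_2t)e_V\}\bigr]\leq\E_\PP e^{(\Xi_1+\Xi_2)/2}\leq|\cV|^{1/2}.
\]
By~\eqref{eq:DV}, for every $\MM\in\mathfrak M(\kappa)$,
\begin{equation}\label{eq:holdout}
(1-C_2t)\E_\MM e_{\hat v}\leq(1+C_2t)\E_\MM e_V+\frac{2\kappa+\log|\cV|}{t^2n}.
\end{equation}

Let $B(\MM)\coloneqq\E_\MM\|g-\E_\MM(g\mid\cD_n)\|^2$. Conditioning also on $(a,U)$ can only reduce this error. By Pythagoras' theorem and Lemma~\ref{lem:compare},
\[
\E_\MM e_V\leq B(\MM)+\frac Cn\{\kappa+\E_\MM\Delta(a,U)\}+Ct\,\E_\MM e_V.
\]
For small $t$, we can solve for $\E_\MM e_V$ and substitute in~\eqref{eq:holdout}. Since $\hat g_{\hat v}$ is a function of $\cD_n$, this gives
\begin{equation}\label{eq:common}
\E_\MM\|\E_\MM(g\mid\cD_n)-\hat g_{\hat v}\|^2=\E_\MM e_{\hat v}-B(\MM)\leq CtB(\MM)+\frac Cn\Bigl\{\E_\MM\Delta(a,U)+\frac{\kappa+\log n}{t^2}\Bigr\}.
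\end{equation}

Lemma~\ref{lem:contract} gives $B(\MM_1)=\cR^*_\mu\leq C\epsilon^2$. It also gives $B(\MM_2)\leq C\epsilon^2$, because the variance of the $\bar\pi$-posterior is at most its second moment about the true task.

Next, $\E_\MM\Delta(a,U)\leq3\delta N$ for large $n$, uniformly over $\mathfrak M(\kappa)$. If $P_X$ has a density, this is immediate from Lemma~\ref{lem:general}(b). If instead $\kappa$ is bounded, the same lemma gives $\PP\{\Delta(a,U)>2\delta N\}\to0$. By~\eqref{eq:event}, this convergence holds uniformly over $\mathfrak M(\kappa)$, and the claim follows from $\Delta(a,U)\leq C_\delta N$.

Apply~\eqref{eq:common} to $\MM_1$ and $\MM_2$, and use~\eqref{eq:twolaws}, Lemma~\ref{lem:select} and $\kappa+\log n=o(N)$. We obtain
\[
\limsup_{n\to\infty}\ \sup_{\mu:\,\KL(\mu,\pi_b)\leq\kappa_n}\epsilon^{-2}\Reg_\mu(g_\pi)\leq C(t+\delta).
\]
Since $C$ depends on neither $t$ nor $\delta$, the result follows.
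\end{proof}

\subsection{Proofs of Theorems~\ref{thm:besov} and~\ref{thm:multi}}

For a fully pretrained Transformer, the first term in Proposition~\ref{prop:decomp} is at most $4Re^{(CN-n)/2}\leq C'/n$, since $N=o(n)$. Thus
\begin{equation}\label{eq:transfer}
\Reg_\mu(\tilde f_T)\leq C/n+2\Reg_\mu(g_\pi)\qquad\text{for every $\mu$ on }\cG_b.
\end{equation}
For a point mass, regret equals risk. Lemma~\ref{lem:contract} and~\eqref{eq:transfer} therefore bound the risk on each task in $\cG_b$ by $C\epsilon^2$. Integrating over $\mu$ proves the first claim of Theorem~\ref{thm:besov}(a) and Theorem~\ref{thm:multi}(a).

By~\eqref{eq:transfer} and Proposition~\ref{prop:besov} or~\ref{prop:multi}, the regret is $o(\epsilon^2)$ uniformly over the ball in~\eqref{eq:efficient}. On this ball, $\cR^*_\mu\geq c\epsilon^2$ for large $n$, by Theorem~\ref{thm:lower}(a). This proves~\eqref{eq:efficient} in both models.

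Theorem~\ref{thm:besov}(b) follows from~\eqref{eq:transfer}, Proposition~\ref{prop:besov} and $\Reg_\mu\leq\cR_\mu$. For part~(c), Theorem~\ref{thm:poly} provides $k',k''$ for which $\cE(\tilde f_T)\leq2n^{-k-2}$. The first term in Proposition~\ref{prop:decomp} is then at most $C/n$ when $\chi^2(\mu,\pi_b)\leq n^k$. Now use Proposition~\ref{prop:besov} and $\KL\leq\log(1+\chi^2)$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

By conditioning on the pretraining data and clipping, we may restrict attention to deterministic predictors with $|f|\leq R$.

(a) Let $\kappa=\KL(\mu,\pi_b)<\infty$. Let $P$ be the law of $(g,\cD_n)$ under $\mu$, and let $P'$ be the law under which $g\sim\pi_b$ and $\cD_n\sim\pp_\pi$ are independent. By the chain rule and~\eqref{eq:dominate}, $\KL(P,P')\leq\kappa+CN$. By Lemma~\ref{lem:prior}(c), $P'(\|f-g\|\leq t)\leq C\exp(-ct^{-1/s_b})$. If $t$ is a sufficiently small constant multiple of $(\kappa+N)^{-s_b}$, then~\eqref{eq:event} gives $P(\|f-g\|\leq t)\leq1/2$. Hence $\cR_\mu(f)\geq t^2/2$.

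(b) Fix $U_0$, and condition the prior $\pi_b$ on $\|U-U_0\|_\op\leq n^{-1/\gamma}$. This event has probability at least $e^{-\kappa_0}$, where $\kappa_0=0$ in the Besov model and $\kappa_0\leq C'\log n\leq\kappa/2$ in the multi-index model. Expectations below refer to this conditioned prior, under which $\|g-g_{U_0,\theta}\|_\infty\leq C/n$.

Let $\zeta>0$ be a small constant. Let $\ell$ be the first level whose common value $\tau$ of $\tau_j$ satisfies $n\tau^2\leq\zeta$. Then $n\tau^2\geq c\zeta$ and $|\cJ_\ell(U_0)|\geq cN$. Since $\sum_{|j|=\ell}\psi_j^2\leq C2^{\ell r}\leq C|\cJ_\ell(U_0)|$, at least half of the indices in $\cJ_\ell(U_0)$ satisfy $\E\psi_j^2(\varphi_U(X))\leq C$, with $C$ independent of $\zeta$. Choose a set $\cJ$ of
\[
k\coloneqq\bigl\lfloor\min\{(\kappa-\kappa_0)/\log2,\ |\cJ_\ell(U_0)|/2\}\bigr\rfloor\geq c\min(\kappa,N)
\]
such indices. For $j\in\cJ$, let $\omega_j=1$ if $\theta_j$ exceeds its median, and $\omega_j=-1$ otherwise. Then $\omega$ is uniform on $\{-1,1\}^\cJ$. The conditional law $\mu_\omega$ of $g$ given $\omega$ satisfies $\dd\mu_\omega/\dd\pi_b\leq2^ke^{\kappa_0}\leq e^\kappa$.

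Given a predictor $f$, let $f_j=f_j(\cD_n)$ be the numbers provided by Lemma~\ref{lem:bessel} for $U_0$. That lemma and the Cauchy--Schwarz inequality give
\begin{align*}
\E\,\Reg_{\mu_\omega}(f)=\E\|\E(g\mid\cD_n,\omega)-f\|^2&\geq c\sum_{j\in\cJ}\E\bigl[\{\E(\theta_j\mid\cD_n,\omega)-f_j\}^2\bigr]-\frac C{n^2}\\
&\geq c\sum_{j\in\cJ}\bigl\{\E(\omega_j\theta_j)-\E(\omega_jf_j)\bigr\}^2-\frac C{n^2}.
\end{align*}
Here $\E(\omega_j\theta_j)$ is the mean absolute deviation of $\theta_j$ from its median. By the upper bound on the density, it is at least $c_0\tau/2$. If the data were generated with the term $\theta_j\psi_j$ omitted, then $\omega_j$ would be independent of them, and $\E(\omega_jf_j)$ would vanish. The relative entropy between the two joint laws is at most $n\tau^2\E\psi_j^2(\varphi_U(X))/(2\sigma^2)\leq C\zeta$. By Pinsker's inequality, $|\E(\omega_jf_j)|\leq C\tau\sqrt\zeta\leq c_0\tau/4$ for small $\zeta$. The average regret is therefore at least $ck/n-C/n^2$, which proves the claim.\qed

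\section{Proof of Theorem~\ref{thm:poly}}\label{app:poly}

In this proof, a quantity is \emph{polynomial} if it is bounded by a fixed power of $n$. It is \emph{negligible} if it can be made smaller than any prescribed power of $1/n$, for large $n$, by increasing the exponents in the construction. We choose these in the following order: the truncation exponent $k_1$ in the proof of Lemma~\ref{lem:regular}, the parameters of the sampler, and the numerical precision.

We first describe an algorithm that approximates $g_\pi$. It reads the prompt after rounding to a grid on $[0,1]^d\times[-n,n]$ with inverse polynomial mesh. The event that some $|Y_i|>n$ has negligible probability.

\emph{Step 1: identifying the component.} Choose $\ell$ with $2^{\ell(S+d)}\asymp n^{1/8}$, and let $\tau(a)\coloneqq C_02^{-\ell(\alpha+d/2)}\geq cn^{-1/8}$. Let $\bar q(x)$ be the average of the design density over the grid cell containing $x$. For $|j|=\ell$, put
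\[
\hat\theta_j\coloneqq\frac1n\sum_{i=1}^n\frac{Y_i\psi_j(X_i)}{\bar q(X_i)}.
\]
Given $g$, the bias is at most the largest oscillation of $g\psi_j$ on a cell. This and the effect of rounding are negligible, by (W1) and~\eqref{eq:tail}. The summands are sub-Gaussian with scale $C2^{\ell d/2}\leq Cn^{1/16}$, so $\max_{|j|=\ell}|\hat\theta_j-\theta_j|\leq n^{-1/4}$, except with probability $e^{-n^c}$. Under $\pi_a$, we also have $\max_{|j|=\ell}|\theta_j|\in[\tau(a)/2,\tau(a)]$, except with probability $e^{-n^c}$.

The values $\tau(a)$ for distinct components differ by factors tending to infinity. Comparing $\max_j|\hat\theta_j|$ with fixed thresholds therefore gives an estimate $\hat a$ of the label $a$ with negligible error probability. Under $\pi$, the function $g_\pi$ is the conditional expectation of $g_{\pi_a}$ given the data. Hence
\[
\E\|g_\pi-g_{\pi_a}\|^2\leq\E\|g_{\pi_{\hat a}}-g_{\pi_a}\|^2\leq4R^2\Pr(\hat a\neq a).
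\]
It now suffices to approximate $g_{\pi_a}$ for each fixed $a$.

\emph{Step 2: an auxiliary distribution.} We use the notation of Lemmas~\ref{lem:diagonal} and~\ref{lem:regular}, and work on the event where~\eqref{eq:neardiag} holds and all $|Y_i|\leq n$. The quantities $|\cS|$, $|u|$ and $\|W\|_\op\leq\|F_0\|_\op$ are polynomial. Dropping the coefficients outside $\cS$ changes the log-likelihood by at most $Cn^{2-k_1}$, uniformly in $\theta$. Thus $g_{\pi_a}$ is uniformly within a negligible distance of $h_{\mathsf m(\rho^*)}$, where
\[
\dd\rho^*\propto e^{u^\top\theta+\theta^\top W\theta/2}\,\dd\nu^*,
\]
and $\nu^*$ is defined like $\nu$, but with the original prior on $\cB$. The distribution $\nu^*$ does not depend on the data. Let $\Lambda^*$ be its log-Laplace transform. Since $|\cB|\leq C$, we have $|\Lambda^*-\Lambda|\leq C$. Since $\Theta$ is bounded in $\ell^2$, we have $|\nabla\Lambda^*|+\|\nabla^2\Lambda^*\|_\op\leq C$.

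Consider the joint law of $(\theta,z)$ proportional to $\exp\{(u+W^{1/2}z)^\top\theta-|z|^2/2\}\,\dd\nu^*(\theta)\,\dd z$. Its $\theta$-marginal is $\rho^*$, and its $z$-marginal $\varpi$ has density proportional to $e^{-\Phi}$, where $\Phi(z)\coloneqq|z|^2/2-\Lambda^*(u+W^{1/2}z)$. Conditioning on $z$ gives
\begin{equation}\label{eq:aux}
\mathsf m(\rho^*)=\int\nabla\Lambda^*(u+W^{1/2}z)\,\dd\varpi(z).
\end{equation}
With $\Lambda$ in place of $\Lambda^*$, the Hessian of $\Phi$ would be at least $I-W^{1/2}F^{-1}W^{1/2}\succeq I/2$. By the Bakry--\'Emery criterion and the Holley--Stroock perturbation lemma \citep[Chapter~5]{bakry}, $\varpi$ satisfies the log-Sobolev inequality $\mathrm{Ent}_\varpi(f^2)\leq(2/c_*)\int|\nabla f|^2\dd\varpi$ with a constant $c_*>0$. Moreover, $\nabla\Phi$ is Lipschitz with a deterministic polynomial constant $L_*$.

\emph{Step 3: sampling.} Consider the Langevin chain
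\[
z_{t+1}=z_t-\eta\nabla\Phi(z_t)+\sqrt{2\eta}\,\xi_t,
\]
where $z_0,\xi_0,\xi_1,\ldots$ are independent standard Gaussian vectors. Let $\varpi_t$ be the law of $z_t$. Under the two properties just established, \citet{vw} prove that
\[
\KL(\varpi_t,\varpi)\leq e^{-c_*\eta t}\KL(\varpi_0,\varpi)+8\eta|\cS|L_*^2/c_*\qquad\text{if }0<\eta\leq c_*/(4L_*^2).
\]
The function $\Phi(z)-|z|^2/2$ is $C\|W\|_\op^{1/2}$-Lipschitz, so Gaussian concentration gives $\KL(\varpi_0,\varpi)\leq C\|W\|_\op$. Thus polynomial values of $1/\eta$ and $t$ make $\KL(\varpi_t,\varpi)$ negligible. Average the bounded integrand in~\eqref{eq:aux} over polynomially many independent chains. By Pinsker's inequality and the variance bound for an average, this estimates $\mathsf m(\rho^*)$ with negligible mean squared error.

\emph{Step 4: finite precision.} The values of the wavelets on the grid, and the deterministic matrix $A_0$, can be stored in tables of polynomial size. By (W1), the rounded prompt then determines $u$ and $W$ up to negligible error. If a symmetric $\tilde W$ is within $\varepsilon$ of $W$ in operator norm, then $(\tilde W+\varepsilon I)^{1/2}$ is within $\sqrt{2\varepsilon}$ of $W^{1/2}$. This square root can be approximated in polynomial time, after rescaling, by the binomial series for $\sqrt{1-x}$, whose first $s$ terms have error $O(s^{-1/2})$ on $[0,1]$.

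Because $\nu^*$ is a product over $\cB$ and the remaining single coordinates, $\nabla\Lambda^*$ consists of one Lipschitz function of $|\cB|\leq C$ variables and polynomially many Lipschitz functions of one variable. On a ball of polynomial radius, it can therefore be tabulated to negligible error with polynomially many bits. The chains remain in such a ball unless some Gaussian entry exceeds $n$ in absolute value, which has negligible probability.

Consequently, for any inverse polynomial $\varepsilon$ and any $z$ in this ball, we can compute from a rounded version of $z$ a lattice point within $\varepsilon$ of $z-\eta\nabla\Phi(z)$, in polynomial time. Using this point as the mean changes each Gaussian transition by at most $\varepsilon/\sqrt\eta$ in total variation. The sum over all transitions is negligible. The rounded states of the modified chains depend only on the rounded values of $z_0$ and $\sqrt{2\eta}\,\xi_t$. We evaluate the estimated series at the rounded query and clip to $[-R,R]$, returning zero if any number leaves its permitted range.

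This algorithm approximates $g_\pi$ with negligible mean squared error under $\pi$. Fix its random inputs at values for which the error is no larger than its average. The result is a deterministic polynomial-time algorithm with polynomially many bits of advice, so it is computed by a Boolean circuit of polynomial size \citep[Chapter~6]{arora}, which we build from NOR gates. The examples enter only through sums. We may therefore take the inputs of the circuit to be the number of examples in each grid cell, in unary, and the indicators of the cell containing the query.

\emph{Step 5: the Transformer.} Each intermediate quantity below is written to a new coordinate, initially zero, and attention layers not mentioned have zero value matrices. The first feed-forward layer computes
\[
\mathsf{ReLU}\bigl(B(x-t)\bigr)-\mathsf{ReLU}\bigl(B(x-t)-1\bigr)
\]
for each of the $d+1$ data entries $x$ of a row and each grid endpoint $t$. For sufficiently large $B$, all these values equal $1_{\{x>t\}}$, except with negligible probability. A conjunction of bits and negated bits needs one ReLU unit. Using the query flag, the second feed-forward layer thus computes the cell indicators, separately for examples and for the query.

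An attention head with zero query and key matrices then writes the cell counts, divided by $n+1$, to the query row. Differences of two ReLU units convert the counts to unary. Each NOR gate is computed by one further block as $\mathsf{ReLU}(1-x-x')$, and a final block writes the number encoded by the output bits to entry $(n+1,d+1)$. On the exceptional event, every bit still lies in $[0,1]$, so the output is bounded by a constant. The depth and both widths are polynomial. Larger architectures contain this one by padding with zeros, so there is a $k'$ for which $\inf_{f\in\mathcal F}\cE(f)\leq n^{-k}/2$.

\emph{Step 6: pretraining.} Consider a class of binary functions with $w$ real parameters, computed by at most $t$ arithmetic operations, comparisons and exponentials. Its VC dimension is at most $Ct^2w^2$ \citep[Theorem~8.14]{anthony}. For the subgraphs of functions in $\mathcal F$, both $t$ and $w$ are bounded by a fixed power of $nLH\dm\df$. The theorem now follows from Proposition~\ref{prop:known}(b).\qed

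\end{document}
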